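\documentclass[twocolumn]{autart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{mathtools}
\usepackage[noadjust]{cite}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\SO}{\mathbb{SO}(3)}
\newcommand{\SE}{\mathbb{SE}(3)}
\newcommand{\dcol}{d_{\mathrm{col}}}
\newcommand{\dcon}{d_{\mathrm{con}}}
\newcommand{\ddes}{d_{\mathrm{des}}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Log}{Log}

\begin{document}

\begin{frontmatter}

\title{The Critical Size of Tree Formations in $\mathbb{SE}(3)$ without a Global Frame under Bounded Speed and Worst-Case Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines, up to a subpolynomial factor, how many rigid bodies can be held in a tree formation in $\mathbb{SE}(3)$ without a global frame. The agents receive bounded velocity commands, execute them with errors up to a fixed positive bound, and measure relative poses along the edges of a static graph with worst-case errors of size $\eps\to0$. We prove that no deterministic, well-posed controller can maintain the connectivity of an initially extended chain of more than $\eps^{-1}\exp(C(\ln\ln\frac1\eps)^2)$ agents, even if it is centralized and has unlimited memory. Conversely, if the speed bound exceeds the velocity error, a memoryless decentralized protocol keeps every tree of up to order $1/(\eps\ln\frac1\eps)$ agents in formation. The critical size is therefore $\eps^{-1+o(1)}$. In contrast, if the agents also measure their absolute orientations with error $\eps$, and the speed bound is at least ten times the velocity error, the critical size is $\exp(\Theta(1/\eps))$. The impossibility proof constructs the disturbance by an iteration of Nash--Kuiper type.
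\end{abstract}

\end{frontmatter}

\section{Introduction}

Formation control asks a team of agents to reach and keep a specified relative configuration by means of local sensing \cite{oh2015}. Two promises account for much of its appeal. Local protocols should work for very large teams, and they should need no infrastructure such as a common reference frame. Distance-based protocols need no such frame by construction. In displacement- and bearing-based protocols it is commonly replaced by measurements of relative orientations \cite{oh2014,zhao2016}, and formation control without a common orientation remains an active topic \cite{zhao2026}.

A particularly complete result of this kind is due to Verginis, Nikou and Dimarogonas \cite{verginis2019}. For any number of rigid bodies whose sensing graph is a tree, they use prescribed performance control \cite{bechlioulis2008} to obtain a distance and orientation formation in $\SE$, together with connectivity maintenance. The dynamics are unknown, the velocity measurements are noisy, and no global frame is available. Higher-order distance-based formations have since been treated in \cite{schaa2026}. In \cite{verginis2019}, however, relative poses are measured exactly and no bound on the speeds is imposed in advance. It is natural to ask whether the two promises remain compatible once these idealizations are removed.

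Known limitations do not answer this question. The results of \cite{mou2016} on inconsistent measurements concern gradient laws, and the coherence bounds of \cite{bamieh2012} concern linear feedback. The string instability theorem of \cite{farnam2018} allows nonlinear laws, but requires them to be homogeneous and local. The error growth studied in \cite{knuth2013} concerns estimation along a chain of relative poses, whereas the objectives in \cite{verginis2019} involve only neighbors, which measure each other directly. In \cite{kirkpatrick2021}, robots with imprecise perception are shown to be unable to converge cohesively, but the robots are oblivious and their activations are unboundedly asynchronous. The closest limitation that holds for arbitrary controllers comes from gradient clock synchronization \cite{fan2006,lenzen2010}. Read as a statement about $N$ agents on a line with sensor error $\eps$, it gives an optimal neighbor error of order $\eps\ln N$, and thus permits teams of size exponential in $1/\eps$.

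We show that the situation in $\SE$ without a global frame is very different. For a static sensing graph, fixed bounds on the speed and on the velocity error, and worst-case relative pose errors of size $\eps\to0$, the results are the following. $1)$ Every deterministic, well-posed controller can be made to lose an edge of an initially extended chain of $\eps^{-1-o(1)}$ agents (Theorem~\ref{thm:main}). This holds with unlimited communication and memory, and even with a compass whose accuracy is fixed independently of $\eps$. $2)$ The exponent is optimal when the speed bound exceeds the velocity error. From initial conditions with a margin to the constraints, a memoryless decentralized protocol then achieves explicit transient and steady state bounds on every tree for which $\eps N\ln N$ is small (Theorem~\ref{thm:protocol}). $3)$ With a compass of accuracy $\eps$, and a speed bound at least ten times the velocity error, the critical size is exponential in $1/\eps$ (Proposition~\ref{prop:compass}). Hence relative orientation measurements cannot replace a global frame in large tree formations, however they are processed.

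The first item is the main contribution. Its difficulty is that a controller can move the agents in order to probe their geometry. We defeat all such probing by hiding excess length in wrinkles of decreasing size. Iterated wrinkling is due to Nash and Kuiper \cite{nash1954,kuiper1955}, localization by quadratic partitions of unity is standard in convex integration \cite{delellis2013}, and the wrinkles are selected by an extreme point argument familiar from discrepancy theory \cite{beck1981}. The final recursion over subchains follows \cite{fan2006,lenzen2010}. To our knowledge, convex integration has not been used before to establish a limitation of feedback in multi-agent systems. The third item is an adaptation of \cite{lenzen2010,bund2020} and is included for comparison.

\section{Notation and Preliminaries} \label{sec:prelim}

The Euclidean norm of a vector and the spectral norm of a matrix are denoted by $\|\cdot\|$, and $[y]_+\coloneqq\max\{y,0\}$. For $b\in\mathbb{R}^3$, the matrix $S(b)$ satisfies $S(b)y=b\times y$. If $R\in\SO$ has rotation angle less than $\pi$, then $\Log R$ is the vector $b$ with $\|b\|<\pi$ and $\exp S(b)=R$. Inequalities involving time derivatives are meant almost everywhere.

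\subsection{Graph Theory}

For an undirected graph $\mathcal{G}=(\mathcal{N},\mathcal{E})$ with $\mathcal{N}=\{1,\dots,N\}$, $N\geq2$, we write $\mathcal{N}_i$ for the set of neighbors of $i$ and $\mathrm{dist}(i,j)$ for the graph distance. A \textit{chain} is a path whose interior vertices have degree two in $\mathcal{G}$.

\subsection{Strands}

A \textit{strand} with $L$ links is a family of Lipschitz curves $q_0,\dots,q_L:[0,T]\to\mathbb{R}^3$. Its \textit{links} are $z_i\coloneqq q_i-q_{i-1}$, its \textit{chord} is $Z\coloneqq q_L-q_0$, and its \textit{speeds} are $\|\dot q_i\|$. For matrices $P_1,\dots,P_L$, let $\var(P)\coloneqq\|P_1\|+\sum_{i\geq2}\|P_i-P_{i-1}\|$.

\begin{lemma} \label{lem:abel}
If a strand has speeds at most $2$ and the matrices $P_i(t)$ are Lipschitz, then, for every $k\leq L$,
\[
\Big\|\frac{d}{dt}\sum_{i\leq k}P_iz_i\Big\|\leq\Big\|\sum_{i\leq k}\dot P_iz_i\Big\|+4\var(P).
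\]
\end{lemma}
\begin{pf}
We have $\sum_{i\leq k}P_i\dot z_i=P_k\dot q_k-P_1\dot q_0-\sum_{i<k}(P_{i+1}-P_i)\dot q_i$ and $\|P_k\|\leq\var(P)$.
\end{pf}

\begin{lemma} \label{lem:cube}
A subspace of $\mathbb{R}^n$ of dimension at least $g$ contains a vector of $[-1,1]^n$ with at least $g$ entries equal to $\pm1$.
\end{lemma}
\begin{pf}
Take an extreme point of the intersection of the subspace with the cube. If fewer than $g$ of its entries were $\pm1$, a nonzero vector of the subspace would vanish on all those entries. The point could then be moved both ways along that vector.
\end{pf}

\section{Problem Formulation} \label{sec:problem}

Consider $N$ rigid bodies with poses $x_i=(p_i,R_i)\in\SE$ and kinematics
\begin{equation} \label{eq:system}
\dot p_i=R_i(v_i+n_{i,L}),\qquad \dot R_i=R_iS(\omega_i+n_{i,R}).
\end{equation}
The body-frame commands $v_i,\omega_i$ and the unknown velocity errors $n_i=(n_{i,L},n_{i,R})$ are measurable and satisfy
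\begin{equation} \label{eq:bounds}
\|v_i\|,\|\omega_i\|\leq\bar v,\qquad \|n_{i,L}\|,\|n_{i,R}\|\leq\bar n,
\end{equation}
with fixed $\bar v,\bar n>0$. This is the outer loop of the design in \cite{verginis2019}, where $n_i$ collects the noise of the velocity sensor and the tracking error of the inner loop. Force inputs are discussed in Remark~\ref{rem:force}.

The sensing graph $\mathcal{G}$ is static. For each $j\in\mathcal{N}_i$, agent $i$ obtains $\hat p_{ij}\in\mathbb{R}^3$ and $\hat R_{ij}\in\SO$ with
\begin{equation} \label{eq:meas}
\|\hat p_{ij}-R_i^\top(p_j-p_i)\|\leq\eps,\quad \|\hat R_{ij}-R_i^\top R_j\|\leq\eps.
\end{equation}
We say that the agents have a \textit{compass of accuracy} $\eps_o$ if each of them also obtains $\hat R_i\in\SO$ with $\|\hat R_i-R_i\|\leq\eps_o$.

A \textit{controller} is any deterministic causal map from the measurement histories of all agents to commands satisfying \eqref{eq:bounds}. An \textit{execution} is a collection of states, commands, errors and measurements that is consistent with the controller, with \eqref{eq:system}, and with all the error bounds. We impose only the existence of closed loop solutions.

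\begin{assumption} \label{ass:wellposed}
The controller is well posed, in the following sense. Suppose that, after an execution on $[0,t_0]$, the $n_i$ are given continuous functions of $t$ and the measurements are given continuous functions of $(x,t)$, accurate or not. Then the closed loop can be continued over any finite interval.
\end{assumption}

This holds for sampled-data controllers and for controllers with a positive delay. By Peano's theorem, it also holds for continuous static laws, and for continuous dynamic laws whose internal states do not escape in finite time.

Fix $0<\dcol<\ddes<\dcon$ and desired relative orientations $R_{ij,\mathrm{des}}=R_{ji,\mathrm{des}}^\top\in\SO$. The team is \textit{in formation} if $\|p_j-p_i\|=\ddes$ and $R_i^\top R_j=R_{ij,\mathrm{des}}$ on all edges. As in \cite{verginis2019}, neighbors must neither collide nor lose connectivity:
\begin{equation} \label{eq:safe}
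\dcol<\|p_j(t)-p_i(t)\|<\dcon,\quad\forall\{i,j\}\in\mathcal{E},\ t\geq0.
\end{equation}
A size $N$ is \textit{sustainable} if, for every tree on $N$ agents and all desired orientations, some controller satisfying Assumption~\ref{ass:wellposed} guarantees \eqref{eq:safe} in every execution that starts in formation. The \textit{critical size} is the least size that is not sustainable.

\begin{problem} \label{problem}
Determine the growth, as $\eps\to0$, of the critical size $N_{\mathrm{rel}}(\eps)$ without a compass, and compare it with the critical size $N_{\mathrm{abs}}(\eps)$ with a compass of accuracy $\eps$.
\end{problem}

\section{Main Results} \label{sec:main}

We first design a protocol that uses no compass. We then show that no controller handles substantially larger teams.

For each edge, let $e_{ij}\coloneqq\|p_j-p_i\|-\ddes$, and let $\psi_{ij}\in[0,\pi]$ be the rotation angle of $R_i^\top R_jR_{ij,\mathrm{des}}^\top$. Write $\bar e\coloneqq\max|e_{ij}|$ and $\bar\psi\coloneqq\max\psi_{ij}$. For the design, we assume $\bar v>\bar n$ and that, for some $\mu>0$,
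\begin{equation} \label{eq:initial}
\begin{aligned}
\bar e(0)+2\mu&\leq\min\{\ddes-\dcol,\ \dcon-\ddes\},\\
\bar\psi(0)+2\mu&\leq\pi.
\end{aligned}
\end{equation}
The inertial error vectors
\[
\zeta^p_{ij}\coloneqq e_{ij}\frac{p_j-p_i}{\|p_j-p_i\|},\quad
\zeta^R_{ij}\coloneqq\Log(R_jR_{ij,\mathrm{des}}^\top R_i^\top)
\]
have norms $|e_{ij}|$ and $\psi_{ij}$, and change sign when $i$ and $j$ are exchanged.

\textbf{Step I}: Agent $i$ computes the body-frame estimates
\[
\hat\zeta^p_{ij}\coloneqq\hat p_{ij}-\ddes\frac{\hat p_{ij}}{\|\hat p_{ij}\|},\quad
\hat\zeta^R_{ij}\coloneqq\Log(\hat R_{ij}R_{ij,\mathrm{des}}^\top).
\]
These maps are Lipschitz for $\|\hat p_{ij}\|\geq\dcol$ and for angles at most $\pi-\mu/4$, respectively. Outside these sets we use any continuous extension. Hence there is $C_0=C_0(\mu,\dcol,\ddes)\geq1$ such that, for both superscripts,
\begin{equation} \label{eq:zeta}
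\|R_i\hat\zeta_{ij}-\zeta_{ij}\|\leq C_0\eps
\end{equation}
whenever $\eps\leq\mu/8$, $\|p_j-p_i\|\geq\dcol+\mu/2$ and $\psi_{ij}\leq\pi-\mu/2$.

\textbf{Step II}: Select
\[
\alpha\coloneqq\frac{\bar v-\bar n}{2N},\qquad \eta\coloneqq\frac{\alpha}{12\bar v},\qquad h\coloneqq\frac{C_0\eps}{\eta},
\]
and let $\Upsilon(\zeta)\coloneqq\sinh(\|\zeta\|/h)\,\zeta/\|\zeta\|$, with $\Upsilon(0)\coloneqq0$. For both superscripts, put $\hat F_i\coloneqq\sum_{j\in\mathcal{N}_i}\Upsilon(\hat\zeta_{ij})$ and $\hat\Gamma_i\coloneqq\sum_{j\in\mathcal{N}_i}\cosh(\|\hat\zeta_{ij}\|/h)$. The protocol is
\begin{equation} \label{eq:law}
v_i=\frac{\bar v\hat F^p_i}{\max\{\|\hat F^p_i\|,\eta\hat\Gamma^p_i\}},\quad
\omega_i=\frac{\bar v\hat F^R_i}{\max\{\|\hat F^R_i\|,\eta\hat\Gamma^R_i\}}.
\end{equation}

\begin{remark} $[$\textbf{Information used}$]$
The law \eqref{eq:law} is a saturated gradient law. It is continuous and memoryless, needs no communication, and satisfies \eqref{eq:bounds}. Its parameters depend on $N$ and on the error bounds. The tree structure enters, as in \cite{dimarogonas2010,verginis2019}, through the fact that the forces on the edges of a tree cannot balance each other.
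\end{remark}

\subsection{Stability Analysis}

\begin{thm} \label{thm:protocol}
Let $\mathcal{G}$ be a tree, let $\bar v>\bar n$, and let \eqref{eq:initial} hold. Suppose that
\[
\rho_\infty\coloneqq h\ln(4N)=\frac{24C_0\bar v}{\bar v-\bar n}\,\eps N\ln(4N)\leq\mu.
\]
Then every execution of \eqref{eq:law} satisfies \eqref{eq:safe} and, for all $t\geq0$,
\[
\bar e(t)\leq[\bar e(0)-\alpha t]_++\rho_\infty,\quad
\bar\psi(t)\leq[\bar\psi(0)-\alpha t]_++\rho_\infty.
\]
\end{thm}

\begin{pf}
The hypothesis implies $\eps\leq\mu/8$. The claimed bounds keep the state strictly inside the region where \eqref{eq:zeta} is valid, so by continuity it suffices to prove them while \eqref{eq:zeta} holds. Positions and orientations are treated in the same way. Let $\nu_i$ denote the inertial linear or angular velocity of agent $i$, respectively. In both cases, $\frac{d}{dt}\frac12\|\zeta_{ij}\|^2=\zeta_{ij}^\top(\nu_j-\nu_i)$.

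Define $F_i$ and $\Gamma_i$ as in Step II, with $\zeta_{ij}$ in place of $\hat\zeta_{ij}$, and let $V\coloneqq\sum_{\{i,j\}\in\mathcal{E}}\cosh(\|\zeta_{ij}\|/h)$. Then $h\dot V=-\sum_iF_i^\top\nu_i$ and $\sum_i\Gamma_i=2V$. The Jacobian of $\Upsilon$ has norm at most $h^{-1}\cosh(\|\zeta\|/h)$, and $\cosh(y+\eta)\leq2\cosh y$. Therefore \eqref{eq:zeta} gives $\|R_i\hat F_i-F_i\|\leq2\eta\Gamma_i$ and $\hat\Gamma_i\leq2\Gamma_i$. The inner product of $\hat F_i$ with the command \eqref{eq:law} is at least $\bar v(\|\hat F_i\|-\eta\hat\Gamma_i)$. Hence $F_i^\top\nu_i\geq(\bar v-\bar n)\|F_i\|-6\eta\bar v\Gamma_i$, and
\begin{equation} \label{eq:Vdot}
h\dot V\leq-(\bar v-\bar n)\sum_i\|F_i\|+\alpha V.
\end{equation}
Let $\bar\zeta\coloneqq\max\|\zeta_{ij}\|$ and remove an edge that attains this maximum. The sum of the $F_i$ over either remaining component has norm $\sinh(\bar\zeta/h)$. If $V\geq2N$, then $\cosh(\bar\zeta/h)\geq V/N\geq2$, and so $\sum_i\|F_i\|\geq2\sinh(\bar\zeta/h)\geq V/N$. By \eqref{eq:Vdot}, $\frac{d}{dt}(h\ln V)\leq-\alpha$ whenever $V\geq2N$. The bounds follow from $\bar\zeta\leq h\ln(2V)$ and $h\ln V(0)\leq\bar\zeta(0)+h\ln N$. Together with \eqref{eq:initial}, they imply \eqref{eq:safe}.
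\end{pf}

\subsection{Impossibility Analysis}

We now state the main result. The ratio $\bar v/\bar n$ is arbitrary, and $\mathcal{G}$ need not be a tree.

\begin{thm} \label{thm:main}
For all $\bar v,\bar n,\dcon,\bar\gamma,\eps_o>0$, there exist $C,\eps^*>0$ such that the following holds for $0<\eps\leq\eps^*$. Suppose that the static graph $\mathcal{G}$ contains a chain with
\begin{equation} \label{eq:size}
H\geq\frac1\eps\exp\Big(C\big(\ln\ln\tfrac1\eps\big)^2\Big)
\end{equation}
edges, whose end agents are initially at distance at least $\bar\gamma H$. Then every controller satisfying Assumption~\ref{ass:wellposed} has an execution in which some edge of the chain has length at least $\dcon$ at a finite time. This remains true if the controller knows the initial state and the agents have a compass of accuracy $\eps_o$.
\end{thm}

\begin{remark} $[$\textbf{Proof intuition}$]$
We run the controller in a fictitious world whose range sensors exaggerate by a small constant factor. The controller cannot compensate in time, since it can shorten an extended chain only through its two ends. We then build a true world in which the exaggerated lengths are correct up to $\eps$. The excess length is stored in wrinkles whose curvature is too small to be measured.

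By moving agents sideways, the controller could change the length stored in a wrinkle and thereby detect it. During a short time window, however, it can try only a limited number of motions, and we choose the wrinkles nearly orthogonal to all of them. What remains detectable is hidden in finer wrinkles. The convergence is superlinear, so $O(\ln\ln\frac1\eps)$ generations suffice.
\end{remark}

Let $B$ be a large absolute integer, fixed in Lemma~\ref{lem:step}. A pair $(\sigma,\kappa)$ is \textit{compatible} if $\kappa\leq2^{-9}$ is an integer power of $\frac12$ and $0<\sigma\leq c^{24}$, where $c\coloneqq\kappa^B$. For such a pair, put
\begin{equation} \label{eq:next}
m\coloneqq c^{-3},\qquad \sigma'\coloneqq\sigma^{4/3},\qquad \kappa'\coloneqq\kappa/8.
\end{equation}
Since $c'\coloneqq(\kappa')^B\geq c^{4/3}$, the pair $(\sigma',\kappa')$ is again compatible.

\begin{definition} \label{def:deficit}
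A $(\sigma,\kappa)$-\textit{deficit} of a strand with $L$ links is a function $s=a^2$, where $a:[0,T]\to[0,\sqrt\sigma]$ is Lipschitz,
\[
a(0)=0,\qquad |\dot a|\leq\frac{c^2}{\sqrt\sigma L},
\]
and $\|Z(t)\|\geq\kappa L$ whenever $a(t)>0$.
\end{definition}

A deficit expresses that the links ought to be longer by the factor $1/(1-s)$. The next lemma supplies most of the missing length without moving the ends of the strand.

\begin{lemma} \label{lem:step}
There is an absolute integer $B$ with the following property. Let $(\sigma,\kappa)$ be compatible, and let $L\geq1/\sigma$ be a multiple of $m$. Let $q$ be a strand with $L$ links, whose speeds and link lengths are at most $1$, and let $s$ be a $(\sigma,\kappa)$-deficit of $q$. Then there exist a strand $q'$, Lipschitz maps $Q_0,\dots,Q_L:[0,T]\to\SO$, and $(\sigma',\kappa')$-deficits $s_1,\dots,s_m$ of the $m$ consecutive substrands of $q'$ with $L'\coloneqq L/m$ links, such that:
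\begin{enumerate}
\item[(i)] $q'_i(t)=q_i(t)$ and $Q_i(t)=I_3$ if $t=0$ or $i\in\{0,L\}$;
\item[(ii)] $z'_i/(1-s_j)=Q_iz_i/(1-s)$ for every link $i$ of substrand $j$;
\item[(iii)] $\|\dot q'_i-\dot q_i\|\leq\kappa$, $\ \|Q_i-I_3\|\leq\sigma^{1/4}$, $\ \|Q_i-Q_{i-1}\|\leq\kappa/L$, and $\|\dot Q_i\|\leq\kappa/(\sqrt\sigma L)$.
\end{enumerate}
\end{lemma}

\begin{pf}
In this proof, $X\lesssim X'$ and $X=O(X')$ mean $|X|\leq\kappa^{-A}X'$ for an absolute constant $A$ that does not depend on $B$. For positive quantities, $X\asymp X'$ means $X\lesssim X'\lesssim X$. Finitely many such constants occur, and we take $B$ so large that $\sqrt c\leq\kappa^{A+1}$ for all of them. Define
\[
\ell\coloneqq\Big\lfloor\frac{\sqrt\sigma L}{c}\Big\rfloor,\quad M\coloneqq\Big\lfloor\frac L\ell\Big\rfloor,\quad \tau\coloneqq\frac{\sigma L}{c^2},\quad a_0\coloneqq\sqrt{c\sigma'}.
\]
From $1/L\leq\sigma\leq c^{24}$ we obtain $8/\kappa\leq\ell\leq\kappa L/20$, $M\geq120/\kappa$, and
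\begin{equation} \label{eq:scales}
M\asymp c/\sqrt\sigma,\qquad M\tau\asymp\ell\asymp\sqrt\sigma L/c.
\end{equation}

Let $\varphi(y)\coloneqq\min\{1,16y/\kappa,16(1-y)/\kappa\}$ on $[0,1]$. For an integer $n\geq8/\kappa$, at most $\kappa n/4$ indices $i\in\{1,\dots,n\}$ have $\varphi(i/n)<1$. Put $\varphi_i\coloneqq\varphi(i/L)$ and $Y\coloneqq\sum_i\varphi_iz_i$. Then $\|Y-Z\|\leq\kappa L/4$, and $\|\dot Y\|\lesssim1$ by Lemma~\ref{lem:abel}. On the relatively open set $J\coloneqq\{t:a(t)>0\}$, the unit vector $\nu\coloneqq Y/\|Y\|$ is therefore defined, and
\begin{equation} \label{eq:nu}
\|Y\|\geq\tfrac34\kappa L,\qquad \nu^\top Z\geq\tfrac12\kappa L,\qquad \|\dot\nu\|\lesssim1/L.
\end{equation}

\textit{1) Choice of the wrinkles.}
Divide the first $M\ell$ links into $M$ consecutive blocks of $\ell$ links. If link $i$ is the $k$th link of its block, put $\beta_i\coloneqq\varphi(k/\ell)$. For block $j$, define
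\[
y_j\coloneqq\sum_{i\in\text{block }j}\beta_iz_i,\qquad \bar y_j\coloneqq\sum_{i\in\text{block }j}\beta_i^2z_i.
\]
By Lemma~\ref{lem:abel}, the time derivatives of $y_j$ and $\bar y_j$ are $O(1)$.

For $r=0,1,\dots$, define the window $\mathcal{I}_r\coloneqq[(r-1)\tau,(r+1)\tau]\cap[0,T]$. Let $\chi_r(t)\coloneqq\cos\frac{\pi(t-r\tau)}{2\tau}$ on $\mathcal{I}_r$ and $\chi_r\coloneqq0$ elsewhere, so that $\sum_r\chi_r^2=1$. We treat, in increasing order, the windows that meet $J$. For each of them, choose $t_r\in\mathcal{I}_r\cap J$, put $\nu_r\coloneqq\nu(t_r)$, and choose a unit vector $b_r\perp\nu_r$.

By \eqref{eq:nu}, $\sum_j\nu_r^\top\bar y_j(t_r)\geq\kappa L/2-\kappa L/4-\ell\geq\kappa L/5$. Each term is at most $\ell$, so at least $\kappa M/10$ blocks satisfy
\begin{equation} \label{eq:good}
\nu_r^\top\bar y_j(t_r)\geq\kappa\ell/10.
\end{equation}
Let $g\coloneqq\lfloor\kappa M/120\rfloor\asymp M$. Since $12g\leq\kappa M/10$, we can select $6g$ of these blocks that were not selected for window $r-1$. Group them, in their order along the strand, into $2g$ triples.

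We seek coefficients $\theta_{rj}$ that vanish on the unselected blocks. Write $F_r(t)\coloneqq\sum_j\theta_{rj}\,b_r\times y_j(t)$, and impose two sets of linear conditions. First, for every triple,
\begin{equation} \label{eq:triple}
\sum_{j\in\text{triple}}\theta_{rj}\,b_r\times y_j(t_r)=0.
\end{equation}
These are $4g$ scalar conditions, since the vectors are orthogonal to $b_r$. Second, $\nu_r^\top F_r$ vanishes at $g$ sample times, chosen so that every point of $\mathcal{I}_r$ is within $2\tau/g$ of one of them.

The solutions form a space of dimension at least $g$. By Lemma~\ref{lem:cube} and \eqref{eq:good}, one of them satisfies $|\theta_{rj}|\leq1$ and $\sum_j\theta_{rj}^2\nu_r^\top\bar y_j(t_r)\geq g\kappa\ell/10\asymp L$. After rescaling it, we have
\begin{equation} \label{eq:normal}
|\theta_{rj}|\lesssim1,\qquad \tfrac12\sum_j\theta_{rj}^2\,\nu_r^\top\bar y_j(t_r)=\nu_r^\top Z(t_r).
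\end{equation}
Since $F_r(t_r)=0$ and $\|\dot F_r\|\lesssim M$, it follows that, on $\mathcal{I}_r$,
\begin{equation} \label{eq:Fr}
\|F_r\|\lesssim M\tau\lesssim\ell,\qquad |\nu_r^\top F_r|\lesssim M\tau/g\lesssim\tau.
\end{equation}

\textit{2) Bending.}
Let $f\coloneqq a-a_0^2/a$ if $a>a_0$, and $f\coloneqq0$ otherwise. Then $0\leq f\leq\sqrt\sigma$, $|\dot f|\leq2|\dot a|$, and
\begin{equation} \label{eq:f}
a_0^2\leq a^2-f^2\leq2a_0^2\qquad\text{if }a>a_0.
\end{equation}
If link $i$ lies in a block $j$ selected for window $r$, and $t\in\mathcal{I}_r$, put
\[
\Theta_i(t)\coloneqq\exp\big(f(t)\chi_r(t)\theta_{rj}\beta_iS(b_r)\big).
\]
In all other cases, put $\Theta_i(t)\coloneqq I_3$. Consecutive windows use disjoint blocks, so $\Theta_i$ is well defined and Lipschitz. We have $\Theta_L=I_3$. With $\Theta_0\coloneqq I_3$, we also have
\begin{equation} \label{eq:Theta}
\|\Theta_i-I_3\|\lesssim\sqrt\sigma,\qquad \|\Theta_i-\Theta_{i-1}\|\lesssim\frac{\sqrt\sigma}{\ell}\lesssim\frac cL,
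\end{equation}
and, since $\sqrt\sigma/\tau=c^2/(\sqrt\sigma L)$,
\begin{equation} \label{eq:Thetadot}
\Big|\frac{d}{dt}(f\chi_r)\Big|+\|\dot\Theta_i\|\lesssim\frac{c^2}{\sqrt\sigma L}.
\end{equation}
Let $\tilde q$ be the strand with $\tilde q_0=q_0$ and links $\tilde z_i\coloneqq\Theta_iz_i$. We claim that
\begin{equation} \label{eq:bentspeed}
\|\dot{\tilde q}_k-\dot q_k\|\lesssim c,\qquad k=1,\dots,L.
\end{equation}
By \eqref{eq:Theta}, $\var(\Theta-I_3)\lesssim c$, so by Lemma~\ref{lem:abel} it suffices to bound $\sum_{i\leq k}\dot\Theta_iz_i$. At most two windows contribute. The contribution of window $r$ is $\frac{d}{dt}(f\chi_r)$ times
\begin{equation} \label{eq:partial}
\sum_{i\leq k}\theta_{rj}\beta_i\,b_r\times\Theta_iz_i,
\end{equation}
where $j$ is the block of $i$. Replacing $\Theta_i$ by $I_3$ changes \eqref{eq:partial} by $O(\sqrt\sigma L)$. After this replacement, each triple lying entirely within the first $k$ links contributes $O(\tau)$, by \eqref{eq:triple}. At most one further triple is met, and it contributes $O(\ell)$. By \eqref{eq:scales}, the sum \eqref{eq:partial} is thus $O(\sqrt\sigma L/c)$, and \eqref{eq:Thetadot} gives \eqref{eq:bentspeed}. In particular, the speeds of $\tilde q$ are at most $2$.

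Next, let $D\coloneqq\sum_i(\tilde z_i-z_i)$ be the change of the chord. For $t\in J$, Taylor expansion gives
\begin{align*}
D={}&\sum_rf\chi_rF_r+\tfrac12\sum_rf^2\chi_r^2\sum_j\theta_{rj}^2S(b_r)^2\bar y_j\\
&+O(\sigma^{3/2}L).
\end{align*}
On $\mathcal{I}_r\cap J$ we have $\|\nu-\nu_r\|\lesssim\tau/L$, because $Y$ changes by $O(\tau)$ on $\mathcal{I}_r$. By \eqref{eq:Fr}, the first sum has norm $O(\sigma L/c)$, and its component along $\nu$ is $O(\sqrt\sigma\tau)$. In the second sum, we replace $\nu$ by $\nu_r$ and $\bar y_j$ by $\bar y_j(t_r)$, which changes the component along $\nu$ by $O(\sigma M\tau)$. We then use $\nu_r^\top S(b_r)^2=-\nu_r^\top$, the normalization \eqref{eq:normal}, and $\nu_r^\top Z(t_r)=\nu^\top Z+O(\tau)$. This yields
\begin{equation} \label{eq:D}
\|D\|\lesssim\frac{\sigma L}{c},\qquad \nu^\top D=-f^2\nu^\top Z+O\Big(\frac{\sigma^{3/2}L}{c^2}\Big).
\end{equation}
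Define the residual $\varrho\coloneqq\sum_i\tilde z_i-(1-s)Z=D+sZ$, and put $\bar a\coloneqq\min\{a,a_0\}$. On $J$, it holds that
\begin{equation} \label{eq:res}
\begin{aligned}
&\nu^\top\varrho\asymp\bar a^2L,&&\sqrt\sigma\,\|\varrho\|\lesssim c\,\bar a^2L,\\
&\|\varrho\|\lesssim\sigma L/c,&&\|\dot\varrho\|\lesssim c.
\end{aligned}
\end{equation}
Indeed, if $a\leq a_0$, then $\varrho=a^2Z$ and the first three relations are immediate. If $a>a_0$, they follow from \eqref{eq:f}, \eqref{eq:D} and $\sigma^{3/2}/c^2\leq c\,a_0^2$, which is the inequality $\sigma\leq c^{24}$. The last relation follows from \eqref{eq:bentspeed} and $|\dot s|\leq2c^2/L$.

\textit{3) Removal of the residual.}
We remove $\varrho$ by a small rotation and by shortening those substrands that advance in the direction $\nu$. From now on, $j$ indexes the $m$ substrands with $L'$ links. Let $Z_j$ be their chords in $q$. On $J$, define
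\[
w_j\coloneqq\Big[\frac{\nu^\top Z_j}{L'}-\frac\kappa4\Big]_+,\qquad W\coloneqq\sum_jw_j^2Z_j.
\]
Then $0\leq w_j\leq1$, $|\dot w_j|\lesssim m/L$, and $\sum_jw_j\geq m\kappa/4$ by \eqref{eq:nu}. The Cauchy--Schwarz inequality gives $\nu^\top W\geq\kappa^3L/64$, while $\|W\|\leq L$.

For $\xi\in\mathbb{R}^3$ with $\|\xi\|\leq\sqrt\sigma$, and for link $i$ of substrand $j$, let
\[
G_i\coloneqq\big(1-(\nu^\top\xi)w_j^2\big)\exp\big(\varphi_iS(\xi\times\nu)\big).
\]
We solve, for $\xi$, the equation
\begin{equation} \label{eq:close}
\Psi(t,\xi)\coloneqq\frac1L\Big(\sum_iG_i\tilde z_i-(1-s)Z\Big)=0.
\end{equation}
Since $(\xi\times\nu)\times\nu=-(I_3-\nu\nu^\top)\xi$ and $\|\tilde z_i-z_i\|\lesssim\sqrt\sigma$, we have $\Psi=\varrho/L-\Lambda\xi+E(t,\xi)$, where
\[
\Lambda\coloneqq\frac1L\big(W\nu^\top+\|Y\|(I_3-\nu\nu^\top)\big),
\]
$E(t,0)=0$ and $\|\partial_\xi E\|\lesssim\sqrt\sigma$. From $\nu^\top\Lambda=(\nu^\top W/L)\nu^\top$ and \eqref{eq:nu}, we obtain $\|\Lambda^{-1}\|\lesssim1$. Hence $\xi\mapsto\Lambda^{-1}(\varrho/L+E)$ is a contraction of the ball $\|\xi\|\leq\sqrt\sigma$ into itself. Its fixed point $\xi(t)$ solves \eqref{eq:close} and satisfies $\|\xi\|\lesssim\|\varrho\|/L$.

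Put $\lambda\coloneqq\nu^\top\xi$. The component of \eqref{eq:close} along $\nu$ reads $\lambda\,\nu^\top W=\nu^\top\varrho+O(\sqrt\sigma\|\varrho\|)$. By \eqref{eq:res}, $\lambda$ is positive and
\begin{equation} \label{eq:lambda}
\lambda\asymp\bar a^2.
\end{equation}
For fixed $\xi$, we have $\|\partial_tG_i\|\lesssim m\|\xi\|/L$ and $\var(G-I_3)\lesssim m\|\xi\|$. Lemma~\ref{lem:abel}, applied to $\tilde q$, gives $\|\partial_t\Psi\|\lesssim(\|\dot\varrho\|+m\|\xi\|)/L$. Moreover, $\|\xi_1-\xi_2\|\lesssim\|\Psi(t,\xi_1)-\Psi(t,\xi_2)\|$ on the ball. Therefore $\xi(t)$ is locally Lipschitz on $J$, with
\begin{equation} \label{eq:xidot}
\|\dot\xi\|+|\dot\lambda|\lesssim\frac{\|\dot\varrho\|+m\|\xi\|}{L}\lesssim\frac cL,
\end{equation}
where we used $m\|\xi\|\lesssim\sigma/c^4\leq c$. Outside $J$, we set $G_i\coloneqq I_3$ and $\lambda\coloneqq0$. These extensions are continuous, because $\|\xi\|\lesssim a^2$ when $a\leq a_0$, and \eqref{eq:close} continues to hold.

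\textit{4) The new strand.}
Define
\begin{align*}
&q'_0\coloneqq q_0,\qquad z'_i\coloneqq\frac{G_i\tilde z_i}{1-s},\qquad s_j\coloneqq\lambda w_j^2,\\
&Q_0\coloneqq I_3,\qquad Q_i\coloneqq\exp\big(\varphi_iS(\xi\times\nu)\big)\Theta_i,
\end{align*}
with $s_j=0$ and $Q_i=I_3$ outside $J$. Property (ii) holds by definition. Property (i) follows from \eqref{eq:close}, $\varphi_L=0$ and $0\notin J$.

The matrices $P_i\coloneqq G_i/(1-s)-I_3$ satisfy $\|\dot P_i\|\lesssim c/L$ and $\var(P)\lesssim\sigma+m\|\xi\|\lesssim c$. Lemma~\ref{lem:abel} and \eqref{eq:bentspeed} then give $\|\dot q'_i-\dot q_i\|\lesssim c$. By \eqref{eq:xidot} and $\|\xi\|\lesssim\sigma/c$, the matrices $Q_i$ obey the bounds \eqref{eq:Theta} and \eqref{eq:Thetadot} stated for $\Theta_i$. By the choice of $B$, this proves (iii).

\textit{5) The new deficits.}
Let $a_j\coloneqq\sqrt{s_j}$. This function is continuous, $a_j(0)=0$, and $a_j^2\lesssim c\sigma'$ by \eqref{eq:lambda}, so $a_j\leq\sqrt{\sigma'}$. If $a_j>0$, then $\|Z_j\|\geq\kappa L'/4$. Since $\|z'_i-z_i\|\lesssim\sqrt\sigma$, the corresponding chord of $q'$ has length at least $\kappa L'/8=\kappa'L'$.

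It remains to bound $\dot a_j$ on $J$. Where $a>a_0$, \eqref{eq:lambda} and \eqref{eq:xidot} give $|\frac{d}{dt}\sqrt\lambda|\lesssim c/(a_0L)$. Where $a\leq a_0$, we have $\varrho=a^2Z$, and the first inequality in \eqref{eq:xidot} gives $|\dot\lambda|\lesssim a|\dot a|+ma^2/L$. Hence
\[
\Big|\frac{d}{dt}\sqrt\lambda\Big|\lesssim|\dot a|+\frac{ma_0}{L}\lesssim\frac{c}{a_0L},
\]
because $a_0\leq\sqrt\sigma$ and $ma_0^2\leq c$. In both cases, $\sqrt\lambda\,|\dot w_j|\lesssim ma_0/L$. Consequently,
\[
|\dot a_j|\lesssim\frac{c}{a_0L}=\frac{c^{7/2}}{\sqrt{\sigma'}L'}.
\]
By the choice of $B$, $|\dot a_j|\leq c^3/(\sqrt{\sigma'}L')$. Since $c^3\leq(c')^2$, the function $s_j$ is a $(\sigma',\kappa')$-deficit.
\end{pf}

Iterating the lemma reduces the deficit below the sensor error.

\begin{proposition} \label{prop:hide}
Let $(\sigma,\kappa)$ be compatible. There are an integer $m_*$ and a constant $C_1$, both independent of $\eps$, and for each $0<\eps<\sigma$ a positive integer $L_\eps\leq\eps^{-1}\exp(C_1(\ln\ln\frac1\eps)^2)$, with the following property. Let $q$ be a strand whose number of links $L$ is a multiple of $L_\eps$, and let $s$ be a $(\sigma,\kappa)$-deficit of $q$. Suppose that the speeds are at most $\frac12$ and that $\hat z_i\coloneqq z_i/(1-s)$ satisfies $\|\hat z_i\|\leq1$. Then there are a strand $q'$ and Lipschitz rotations $Q_i$ that satisfy (i) of Lemma~\ref{lem:step} and
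\begin{subequations} \label{eq:hide}
\begin{align}
&\|z'_i-Q_i\hat z_i\|\leq\eps,\quad \|Q_i-Q_{i-1}\|\leq\eps, \label{eq:hide a}\\
&\|\dot q'_i-\dot q_i\|\leq2\kappa,\ \ \|Q_i-I_3\|\leq2\kappa,\ \ \|\dot Q_i\|\leq\sqrt\eps, \label{eq:hide b}\\
&\|Q_i-Q_j\|\leq\sigma^2\quad\text{if }|i-j|\leq L/m_*. \label{eq:hide c}
\end{align}
\end{subequations}
\end{proposition}

\begin{pf}
Let $\sigma_k\coloneqq\sigma^{(4/3)^k}$, $\kappa_k\coloneqq8^{-k}\kappa$ and $m_k\coloneqq\kappa_k^{-3B}$. Let $k_*$ be the first index with $\sigma_{k_*}\leq\eps$, and put
\[
L_\eps\coloneqq\lceil1/\eps\rceil\,m_0\cdots m_{k_*-1},\qquad m_*\coloneqq\lceil\sigma^{-2}\rceil\,m_0\cdots m_7.
\]
Since $k_*\leq1+\ln\ln\frac1\eps/\ln\frac43$ and $\ln m_k$ is affine in $k$, the bound on $L_\eps$ holds.

For $k=0,\dots,k_*-1$, apply Lemma~\ref{lem:step} with $(\sigma_k,\kappa_k)$ to each current substrand with $L_k\coloneqq L/(m_0\cdots m_{k-1})$ links. By (i), the resulting strands and rotations agree at common ends. The hypotheses of the lemma persist. Indeed, $L_k\geq1/\eps>1/\sigma_k$, the speeds stay below $\frac12+\sum_k\kappa_k\leq\frac12+2\kappa$, and by (ii) link $i$ is never longer than $\|\hat z_i\|$.

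Let $Q_i\coloneqq Q_i^{(k_*-1)}\cdots Q_i^{(0)}$ be the product of the rotations obtained. By (ii), $z'_i=(1-s')Q_i\hat z_i$, where the final deficit $s'$ is at most $\eps$. The bounds in (iii) add up under products of rotations. For $k<k_*$, we have $\sigma_k^{1/4}\leq\kappa_k$, $1/L_k\leq\eps$ and $1/(\sqrt{\sigma_k}L_k)\leq\sqrt\eps$. This gives \eqref{eq:hide a} and \eqref{eq:hide b}.

In \eqref{eq:hide c}, the levels $k<8$ contribute at most $2\kappa\,m_0\cdots m_7/m_*\leq\sigma^2/2$. The remaining levels contribute at most $2\sum_{k\geq8}\sigma_k^{1/4}\leq4\sigma^{9/4}\leq\sigma^2/2$, since $(4/3)^8>9$.
\end{pf}

\begin{pf*}{Proof of Theorem~\ref{thm:main}.}
Choose units of length and time such that $\dcon=\frac12$ and the linear commands are bounded by $\frac12$. After changing $\bar n$, $\eps$ and $\bar\gamma$ by constant factors, we may assume that velocity errors up to $\bar n$ and errors up to $2\eps$ in \eqref{eq:meas} are admissible. These changes only affect $C$ and $\eps^*$. Put $\gamma_0\coloneqq\bar\gamma/2$, and let $\kappa$ be a power of $\frac12$ with
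\[
\kappa\leq\min\{2^{-9},\ \bar n/3,\ \eps_o/2,\ \gamma_0/4\}.
\]
Let $\sigma\coloneqq c^{24}$, let $m$ be as in \eqref{eq:next}, and suppose that $\eps\leq\min\{\sigma^2,\bar n^2\}$. The \textit{density} of a subchain is the distance between its end agents divided by its number of edges.

Assume, for a contradiction, that all edges of the chain stay shorter than $\frac12$ in all executions.

\textit{Claim.} Let $L$ be a multiple of $m_*L_\eps$. Suppose that an execution ends at time $t_0$ with a subchain of $mL$ edges of density at least $\gamma\geq\gamma_0$. Then it can be extended so that it ends with a subchain of $L/m_*$ edges of density at least $\gamma+\sigma^2$.

\textit{The fictitious world.}
Shift time so that $t_0=0$. Let $\nu$ be the unit vector from the first to the last agent of the subchain at that time, and cut the subchain into $m$ parts of $L$ edges. Mark the parts whose chords satisfy $\nu^\top Z(0)\geq\gamma L/2$. The sum of $\nu^\top Z(0)$ over the marked parts is at least $\gamma mL/2$. Put
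\[
T\coloneqq\sigma L/c^2,\qquad s(t)\coloneqq\sigma t^2/T^2.
\]
By Assumption~\ref{ass:wellposed}, we can continue the closed loop on $[0,T]$ as follows. All velocity errors are zero. All measurements are exact, except that the relative positions on the edges of marked parts are multiplied by $1/(1-s(t))$. This continuation need not be an execution.

Chords change at rate at most $1$, and $T\leq\gamma L/4$. Hence every marked part satisfies
\begin{equation} \label{eq:half}
\nu^\top Z(t)\geq\tfrac12\nu^\top Z(0)\geq\kappa L,\qquad t\in[0,T],
\end{equation}
and $s$ is a $(\sigma,\kappa)$-deficit of the strand traced by its agents. Let $t_1$ be the first time at which a reported length on a marked part equals $1$, or $t_1\coloneqq T$ if there is no such time.

\textit{The true world.}
Apply Proposition~\ref{prop:hide} on $[0,t_1]$ to each marked part, and give its agents the poses $(q'_i,Q_iR_i)$. All other agents keep their fictitious poses. By (i), so do the end agents of every part, and the state at time $0$ is unchanged. We keep the measurements and commands of the fictitious world, which are consistent with the controller. It remains to check that the errors are admissible for the new poses.

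For an edge $\{i-1,i\}$ of a marked part and $k\in\{i-1,i\}$, agent $k$ reports $\pm R_k^\top\hat z_i$, whereas the true value is $\pm R_k^\top Q_k^\top z'_i$. By \eqref{eq:hide a}, these differ by at most $2\eps$. The error in the relative orientation is $\|Q_i-Q_{i-1}\|\leq\eps$. Measurements on all other edges are exact, because the displaced agents are interior to the chain and have no other neighbors. The compass error is $\|Q_i-I_3\|\leq\eps_o$. The true body-frame velocities are $R_i^\top Q_i^\top\dot q'_i$ and $\omega_i+S^{-1}(R_i^\top Q_i^\top\dot Q_iR_i)$, whereas the commands are $v_i=R_i^\top\dot q_i$ and $\omega_i$. By \eqref{eq:hide b},
\[
\|n_{i,L}\|\leq3\kappa\leq\bar n,\qquad \|n_{i,R}\|\leq\sqrt\eps\leq\bar n.
\]
Thus the true world is an execution.

\textit{The gain in density.}
A reported length equal to $1$ would give a true length of at least $1-\eps>\frac12$. Hence $t_1=T$. Put $\hat z_i\coloneqq z_i$ on the unmarked parts. By \eqref{eq:half} and $T=c\,\sigma mL$, the sum over the subchain at time $T$ satisfies
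\[
\sum_i\nu^\top\hat z_i\geq\gamma mL-T+\frac{\sigma\gamma mL}{4}\geq\Big(\gamma+\frac{\sigma\gamma}{8}\Big)mL.
\]
Cut every part into $m_*$ pieces of $L/m_*$ edges. On one of the pieces, $\|\sum_i\hat z_i\|\geq(\gamma+\sigma\gamma/8)L/m_*$. By \eqref{eq:hide a} and \eqref{eq:hide c}, the true density of this piece is at least
\begin{equation} \label{eq:gain}
\gamma+\sigma\gamma/8-\sigma^2-\eps\geq\gamma+2\sigma^2,
\end{equation}
where we used $\sigma\leq\gamma_0/32$. This proves the claim.

Finally, let $H_0\coloneqq(mm_*)^{1/\sigma^2}L_\eps$, where $1/\sigma^2$ is an integer. For a suitable $C$, \eqref{eq:size} implies $H\geq H_0/\bar\gamma$. Cut the chain into subchains of $H_0$ edges and a shorter remainder. Initially, the remainder spans a distance of at most $H_0/2\leq\bar\gamma H/2$, so one of the subchains has density at least $\gamma_0$. Applying the claim $1/\sigma^2$ times yields an execution with a subchain of density greater than $1$. This contradicts the assumption that its edges are shorter than $\frac12$.
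\end{pf*}

\begin{remark} \label{rem:force} $[$\textbf{Lipschitz errors and force inputs}$]$
If the commands are locally Lipschitz, the errors in Theorem~\ref{thm:main} can be taken Lipschitz. To see this, run the proof with $\bar n$, $\eps$ and $\eps_o$ halved. In each application of the claim, convolve $q'_i-q_i$ and $Q_i$ with a narrow smooth causal kernel, and project the latter onto $\SO$. The results converge uniformly as the kernel narrows, and the derivative bounds at most double. The errors are then Lipschitz and start from zero. After each application, bring them back to zero during one time unit. For small $\eps$, the spare term $\sigma^2$ in \eqref{eq:gain} absorbs both changes.

This covers the Newton--Euler model of \cite{verginis2019}, in which the force disturbances and the derivative of the velocity noise have arbitrary unknown bounds. Given a controller with locally bounded force outputs $u_i$, supply it with the velocity reading $\tilde v_i\in\mathbb{R}^6$ that solves $M_i\dot{\tilde v}_i+C_i(\tilde v_i)\tilde v_i=u_i$, where $M_i$ and $C_i$ are the inertia and Coriolis matrices. Use $\tilde v_i$, saturated at $2\bar v$, as the command. If this combination is well posed, Theorem~\ref{thm:main} applies to it. Until saturation occurs, the true velocity $\tilde v_i+n_i$ is Lipschitz, and hence solves the Newton--Euler equations with the same $u_i$ and a bounded disturbance. Thus either a measured speed exceeds $\bar v$ or an edge is lost.
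\end{remark}

\subsection{Comparison with a Global Frame}

The next statement transfers gradient clock synchronization to formations. The fast and slow conditions, and both arguments in the proof, are adapted from \cite{fan2006,lenzen2010,bund2020}.

\begin{proposition} \label{prop:compass}
If $\bar v\geq10\bar n$, then $\ln N_{\mathrm{abs}}(\eps)=\Theta(1/\eps)$ as $\eps\to0$.
\end{proposition}

\begin{pf}
\textit{Lower bound.} Let $X_i$ be one inertial coordinate of $p_i(t)-p_i(0)$. While \eqref{eq:safe} holds, agent $i$ knows $X_j-X_i$, $j\in\mathcal{N}_i$, up to $\delta\coloneqq2(1+\dcon)\eps$, from the current and initial values of $\hat R_i\hat p_{ij}$. It can assign $\dot X_i$ any value in $[0,U]$, where $U\coloneqq\bar v/\sqrt3$, up to an error $n\coloneqq\bar n+\eps\bar v$. For small $\eps$, we have $n\leq U/4$.

Let $h\coloneqq3\delta$, and let $A_i^\pm$ be the maximum of $\pm(X_j-X_i)$ over $j\in\mathcal{N}_i\cup\{i\}$. Call $i$ \textit{fast} if $A_i^+\geq(2k+1)h\geq A_i^-$ for some integer $k\geq0$, and \textit{slow} if $A_i^-\geq2kh\geq A_i^+$ for some integer $k\geq0$. These two sets of pairs $(A^+,A^-)$ are at distance at least $h$ in the maximum norm. Hence a Lipschitz function of the estimates assigns the value $U$ to all fast agents and $0$ to all slow ones. We use it in each coordinate.

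Put $\bar X_i^k\coloneqq\max_j\{X_j-2kh\,\mathrm{dist}(i,j)\}$. If $k=0$ or $\bar X_i^k>X_i$, then every maximizer is slow, so $\bar X_i^k$ grows at rate at most $n$. Suppose that $\bar X_i^k-X_i\leq G$ for all $i$ up to time $t$, and let $T\coloneqq G/U$. If $t\geq T$, fix $j$ and consider, for $t'\in[t-T,t]$, the maximum over $i$ of
\[
X_j(t-T)-n(t'-t+T)-(2k+1)h\,\mathrm{dist}(i,j)-X_i(t').
\]
It is initially at most $G$. While it is positive, its maximizers differ from $j$ and are fast, so it decreases at rate at least $U$. Therefore, for all $i$ and $j$,
\begin{equation} \label{eq:catch}
X_i(t)\geq X_j(t-T)-nT-(2k+1)h\,\mathrm{dist}(i,j).
\end{equation}
It follows that $\bar X_i^{k+1}(t)-X_i(t)\leq2nT\leq G/2$. Indeed, this difference grows at rate at most $2n$ while it is positive. This settles the case where it vanished during the last $T$ time units, which includes $t<T$. Otherwise, $\bar X_i^{k+1}(t)\leq\bar X_i^{k+1}(t-T)+nT$, and \eqref{eq:catch} applies.

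For $k=0$, the same reasoning gives $\bar X_i^0(t)-X_i(t)\leq hN+G/2$. Thus the value $G=3hN$ is never reached. By induction, $\bar X_i^k-X_i\leq3hN2^{-k}$. Taking $k=\lceil\log_2N\rceil$ gives $|X_j-X_i|\leq h(2\log_2N+5)$ on all edges. Hence \eqref{eq:safe} persists whenever $\eps\ln N$ is below a positive constant.

\textit{Upper bound.} Take a path that is initially straight in the direction $\nu$, and let $K\coloneqq\lceil4\bar v/\bar n\rceil$. Suppose that a subchain of $KL$ edges advances along $\nu$ by at least $\gamma$ per edge on average. Continue without errors for time $T\coloneqq\eps KL/(4\bar v)$. At the end, one of its $K$ parts of $L$ edges advances by at least $\gamma-\eps/2$ per edge. Now add $\eps\nu t/T$ to each link of this part, where $t$ is the elapsed time, and translate the subsequent agents accordingly. The additional speeds are at most $\eps L/T\leq\bar n$, and the measurements remain admissible. In this execution, the part advances by at least $\gamma+\eps/2$ per edge. Hence a path with $K^{\lceil2\dcon/\eps\rceil}$ edges can be made to lose an edge.
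\end{pf}

We can now answer Problem~\ref{problem}.

\begin{corollary} \label{cor:size}
Let $\bar v>\bar n>0$. There is a constant $C$ such that, for all sufficiently small $\eps$,
\[
\frac{1}{C\eps\ln\frac1\eps}\leq N_{\mathrm{rel}}(\eps)\leq\frac1\eps\exp\Big(C\big(\ln\ln\tfrac1\eps\big)^2\Big).
\]
In particular, $N_{\mathrm{rel}}(\eps)=\eps^{-1+o(1)}$, whereas $N_{\mathrm{abs}}(\eps)=\exp(\Theta(1/\eps))$ if $\bar v\geq10\bar n$.
\end{corollary}

\begin{pf}
For the lower bound, apply Theorem~\ref{thm:protocol} with $\bar e(0)=\bar\psi(0)=0$. For the upper bound, apply Theorem~\ref{thm:main} with $\bar\gamma=\ddes$ to a straight path in formation. The last statement is Proposition~\ref{prop:compass}.
\end{pf}

\begin{remark} $[$\textbf{Scope}$]$
Theorem~\ref{thm:main} is asymptotic. Its constants are very large, so it identifies the exponent rather than a numerical design limit. The critical size refers to the worst tree, and trees without long chains are not covered by the impossibility result. The errors are chosen with knowledge of the controller. No claim is made for stochastic noise, for initially folded chains, or for sensing graphs that acquire new edges.
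\end{remark}

\section{Conclusions and Future Work}

Under bounded speeds and worst-case errors, tree formations in $\SE$ without a global frame have critical size $\eps^{-1+o(1)}$, where $\eps$ is the relative pose error and the speed bound exceeds the velocity error. A memoryless decentralized protocol attains this size up to a subpolynomial factor, and no deterministic well-posed controller improves the exponent by communication, memory or probing. Given a sufficient speed margin, an absolute orientation sensor of the same accuracy makes the critical size exponential in $1/\eps$. It remains open to close the subpolynomial gap in Corollary~\ref{cor:size}, to treat each tree in terms of its own structure, and to decide which graphs with cycles allow exponentially large teams without a global frame.

\begin{thebibliography}{99}

\bibitem{oh2015}
K.-K. Oh, M.-C. Park, and H.-S. Ahn. A survey of multi-agent formation control. \emph{Automatica}, 53:424--440, 2015.

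\bibitem{oh2014}
K.-K. Oh and H.-S. Ahn. Formation control and network localization via orientation alignment. \emph{IEEE Transactions on Automatic Control}, 59(2):540--545, 2014.

\bibitem{zhao2016}
S. Zhao and D. Zelazo. Bearing rigidity and almost global bearing-only formation stabilization. \emph{IEEE Transactions on Automatic Control}, 61(5):1255--1268, 2016.

\bibitem{zhao2026}
J. Zhao, Y. Wu, and H. Garcia de Marina. Almost-global planar formation control on any connected graph without a common orientation. arXiv:2611.27595, 2026.

\bibitem{verginis2019}
C. K. Verginis, A. Nikou, and D. V. Dimarogonas. Robust formation control in $\mathbb{SE}(3)$ for tree-graph structures with prescribed transient and steady state performance. \emph{Automatica}, 103:538--548, 2019. arXiv:1803.07513.

\bibitem{bechlioulis2008}
C. P. Bechlioulis and G. A. Rovithakis. Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance. \emph{IEEE Transactions on Automatic Control}, 53(9):2090--2099, 2008.

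\bibitem{schaa2026}
J. Schaa, M. Charitidou, D. V. Dimarogonas, and T. Berger. Distance-based formation control with prescribed performance for higher-order multi-agent systems. arXiv:2608.12896, 2026.

\bibitem{mou2016}
S. Mou, M.-A. Belabbas, A. S. Morse, Z. Sun, and B. D. O. Anderson. Undirected rigid formations are problematic. \emph{IEEE Transactions on Automatic Control}, 61(10):2821--2836, 2016.

\bibitem{bamieh2012}
B. Bamieh, M. R. Jovanovi\'c, P. Mitra, and S. Patterson. Coherence in large-scale networks: Dimension-dependent limitations of local feedback. \emph{IEEE Transactions on Automatic Control}, 57(9):2235--2249, 2012.

\bibitem{farnam2018}
A. Farnam and A. Sarlette. Towards a comprehensive impossibility result for string stability. arXiv:1804.04858, 2018.

\bibitem{knuth2013}
J. Knuth and P. Barooah. Error growth in position estimation from noisy relative pose measurements. \emph{Robotics and Autonomous Systems}, 61(3):229--244, 2013.

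\bibitem{kirkpatrick2021}
D. Kirkpatrick, I. Kostitsyna, A. Navarra, G. Prencipe, and N. Santoro. Separating bounded and unbounded asynchrony for autonomous robots: Point convergence with limited visibility. arXiv:2105.13042, 2021.

\bibitem{fan2006}
R. Fan and N. Lynch. Gradient clock synchronization. \emph{Distributed Computing}, 18(4):255--266, 2006.

\bibitem{lenzen2010}
C. Lenzen, T. Locher, and R. Wattenhofer. Tight bounds for clock synchronization. \emph{Journal of the ACM}, 57(2), 2010.

\bibitem{nash1954}
J. Nash. $C^1$ isometric imbeddings. \emph{Annals of Mathematics}, 60(3):383--396, 1954.

\bibitem{kuiper1955}
N. H. Kuiper. On $C^1$-isometric imbeddings I, II. \emph{Indagationes Mathematicae}, 17:545--556, 683--689, 1955.

\bibitem{delellis2013}
C. De Lellis and L. Sz\'ekelyhidi Jr. Dissipative continuous Euler flows. \emph{Inventiones Mathematicae}, 193(2):377--407, 2013.

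\bibitem{beck1981}
J. Beck and T. Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3(1):1--8, 1981.

\bibitem{bund2020}
J. Bund, M. F\"ugger, C. Lenzen, M. Medina, and W. Rosenbaum. PALS: Plesiochronous and locally synchronous systems. arXiv:2003.05542, 2020.

\bibitem{dimarogonas2010}
D. V. Dimarogonas and K. H. Johansson. Stability analysis for multi-agent systems using the incidence matrix: Quantized communication and formation control. \emph{Automatica}, 46(4):695--700, 2010.

\end{thebibliography}

\end{document}
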